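\documentclass[11pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{booktabs,array,tabularx}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\chom}{C_{\mathit{hom}}}
\newcommand{\chet}{C_{\mathit{het}}}

\title{A Short Proof of Optimal Communication for Distributed Sparse Histogram Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In sparse histogram aggregation, a server approximates the average of $n$ sparse binary vectors of dimension $d$ from one message per user. Ye and Fan determined the optimal expected communication to first order in $\log d$, including the case where all users must share an encoder. Their lower bound studies the posterior distribution of each input given its message. Is it necessary to understand what a message reveals, or is it enough to know how long the message is?

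We show that the length is enough. Rescaling the message lengths of an accurate protocol and rounding them at random gives a nearly feasible covering policy. The verification takes one inequality about the largest entries of the server's estimate and one union bound. This yields a short, self-contained proof of both the homogeneous and the heterogeneous characterization. It also reduces their remainders, previously $o(\log d)$ and $O(\log\log d)$, to $O(1)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Counting how many users hold each item is a basic task in distributed data analysis. When each user holds only a few items from a large universe, the obvious protocol is to name them, and a server that tolerates some error can be sent only part of each list. Ye and Fan~\cite{ye-fan} proved that a randomized version of this protocol is optimal to first order. We give a simpler proof of their theorem.

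We use their model. Each of $n\geq1$ users has a vector $x_i\in\{0,1\}^d$ with $\|x_i\|_0\leq k$, where $1\leq k\leq d$ and $d\geq 2$. User $i$ sends a string $M_i\in\{0,1\}^*$, with no prefix condition. All parties see a random variable $R$ that is independent of the inputs. The server applies a decoding function to $(M_1,\ldots,M_n,R)$ and obtains an estimate $\hat u\in\mathbb R^d$ of
\[
 u=\frac1n\sum_{i=1}^n x_i .
\]
Private coins of the server can be included in $R$ and ignored by the users.

\begin{definition}
Let $0\leq D<k$ and $0\leq\delta<1$. We call a protocol \emph{$(D,\delta)$-accurate} when $\Prob(\|\hat u-u\|_1\leq D)\geq1-\delta$ for every admissible input tuple.
\end{definition}

The cost of a protocol is the largest value of $\E\sum_i|M_i|$ over admissible inputs. Given the inputs and $R=r$, the messages are independent, and $M_i$ is drawn from a channel $Q_{i,r}(\cdot\mid x_i)$. The \emph{heterogeneous} model allows arbitrary channels. The \emph{homogeneous} model requires $Q_{1,r}=\cdots=Q_{n,r}$ for every $r$. We write $\chet(D,\delta)$ and $\chom(D,\delta)$ for the infimal costs of $(D,\delta)$-accurate protocols in the two models.

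The symbol $\log$ denotes the binary logarithm, and $(y)_+=\max\{y,0\}$. Asymptotic notation refers to $d\to\infty$ with $n,k,D,\delta$ fixed. We abbreviate
\[
 t=nk-\lfloor nD\rfloor\in\{1,\ldots,nk\},
 \qquad
 L=\log\frac{d}{nk}.
\]

\section{Overview}
\label{sec:overview}

\subsection{Prior Works and Existing Results}

\emph{Covering schemes} let each user report part of its support. Fan, Ye, and Yeung~\cite{fan-cover} gave a deterministic scheme for fixed-length messages. Ye and Fan~\cite{ye-fan} randomized the number of reported coordinates, called the covering level. Optimizing the levels gives the leading coefficient $(1-\delta)t$ for heterogeneous encoders, and the coefficient $\Lambda(\delta)$ of \eqref{eq:lambda} below for homogeneous encoders.

\emph{General converse methods} include distance-based Fano inequalities~\cite{duchi2013distance,fan-cover} and posterior variance bounds~\cite{huang2019optimal}. As applied to this problem in~\cite{ye-fan}, neither separates the two encoder models.

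\emph{Local support identification} was introduced in~\cite{ye-fan} to obtain this separation. The main theorem there, \cite[Theorem~3]{ye-fan}, states that for large $d$,
\begin{equation}
 \chom(D,\delta)\geq
 \Lambda\!\left(\delta+\frac{n^2(k+D)}{(\lfloor nD\rfloor+1-nD)\log d}\right)\log d-O(\log\log d),
 \label{eq:yf-hom}
\end{equation}
and that $\chom(D,\delta)=\Lambda(\delta)\log d+o(\log d)$. Its companion, \cite[Theorem~2]{ye-fan}, states that $\chet(D,\delta)=(1-\delta)t\log d+O(\log\log d)$, and that for $d\geq\max\{2,nk\}$,
\begin{equation}
 \chet(D,\delta)\geq(1-\delta)t\log d-nk\log(2nk)-1-n\log\bigl(e(k\lceil\log d\rceil+1)\bigr).
 \label{eq:yf-het}
\end{equation}

The proof of \eqref{eq:yf-hom} in~\cite{ye-fan} is the only earlier one we know. It defines a user's level as the number of its active coordinates whose posterior probability exceeds a threshold. To show that these levels are nearly feasible, it modifies the decoder, proves a coordinatewise error inequality, factors the posterior, and applies Markov's inequality. A union bound over short strings then relates the levels to the message lengths, and a compactness argument passes to the limit. Inequality~\eqref{eq:yf-het} has a separate proof, which uses a second prior, the size of a distortion ball, Fano's inequality, and the entropy of the message lengths.

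\subsection{Our Contributions}

The homogeneous converse needs levels that are i.i.d.\ given $R$. The message lengths already have this property, so we define the level of user $i$ by rounding $|M_i|/L$, after a small shift. The relation between levels and communication then holds by definition.

Only feasibility remains, and the quantities used to check it no longer need to be independent. We can therefore replace the $n$ posterior lists by a single list, the positions of the $nk$ largest entries of $\hat u$. When the estimate is accurate, this list meets the users' supports at least $t$ times in total. A union bound shows that each such hit costs the user concerned about $L$ bits. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[!htbp]
\centering
\caption{The two lower bound arguments.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.25\linewidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
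\toprule
Step & Ye and Fan~\cite{ye-fan} & This paper\\
\midrule
Source of the levels & Thresholded posteriors & Message lengths\\
Use of accuracy & Decoder modification, posterior factorization, Markov's inequality & The deterministic inequality \eqref{eq:top}\\
Use of short messages & Union bound with two tuned thresholds & Union bound\\
Explicit bound \eqref{eq:yf-het} & Separate entropy argument & Expectation in the same lemma\\
\addlinespace
Heterogeneous remainder & $O(\log\log d)$ & $O(1)$\\
Homogeneous remainder & $o(\log d)$ & $O(1)$\\
\bottomrule
\end{tabularx}
\end{table}

From~\cite{ye-fan} we keep the covering protocol, the product prior, the plan of extracting a policy from a protocol, and the union bound over short strings. Our use of Jensen's inequality at $\delta=0$ resembles a step in the proof of their Theorem~5. The other tools are also familiar. Comparing the largest entries of an estimate with the true support is standard in the analysis of hard thresholding; see, e.g.,~\cite{shen-li}. Exponential tail bounds for unusually short codewords are classical in source coding~\cite{kontoyiannis2000,kontoyiannis-verdu}. Unbiased randomized rounding is common in algorithms and in quantization~\cite{raghavan-thompson,suresh2017mean}. Our contribution is to take the levels from the message lengths and to check them against the server's list. No cited result is used in our proofs.

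Section~\ref{sec:upper} recalls the upper bounds, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:comparison} compares the two encoder models. The appendices contain the full proofs.

\section{Upper Bounds via Randomized Covering}
\label{sec:upper}

The material in this section is from~\cite{ye-fan}. A \emph{policy} is a joint law of a public variable $R$ and levels $J_1,\ldots,J_n\in\{0,\ldots,k\}$ that are independent given $R$. Its cost is $\E\sum_iJ_i$, and it \emph{fails} when $\sum_iJ_i<t$. It is \emph{homogeneous} if the levels are i.i.d.\ given $R$. For any $\delta\geq0$, put
\begin{equation}
 \Lambda(\delta)=\inf\left\{\E\sum_{i=1}^nJ_i:\ \text{homogeneous policies with }
 \Prob\Bigl(\sum_{i=1}^nJ_i<t\Bigr)\leq\delta\right\}.
 \label{eq:lambda}
\end{equation}
This is the coefficient $\Lambda_{n,k,D}(\delta)$ of~\cite{ye-fan}. It is nonincreasing in $\delta$ and is at most $nk$. A policy becomes a protocol when user $i$ names up to $J_i$ of its active coordinates.

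\begin{lemma}[Covering upper bounds~\cite{ye-fan}]
\label{lem:upper}
For $0\leq D<k$ and $0\leq\delta<1$,
\[
 \chet(D,\delta)\leq(1-\delta)t\lceil\log d\rceil,
 \qquad
 \chom(D,\delta)\leq\Lambda(\delta)\lceil\log d\rceil.
\]
\end{lemma}

\section{Lower Bounds on Communication}
\label{sec:lower}

Assume $d>nk$, so that $L>0$. Run a $(D,\delta)$-accurate protocol of cost $C$ on independent inputs $X_1,\ldots,X_n$ whose supports are uniform $k$-subsets of $\{1,\ldots,d\}$. Averaging over the inputs shows that $\E\sum_i|M_i|\leq C$ and $\Prob(\|\hat u-u\|_1\leq D)\geq1-\delta$. Given $R$, the pairs $(X_i,M_i)$ are independent, and in the homogeneous model they are i.i.d.

Let $S$ be the set of positions of the $nk$ largest entries of $\hat u$, with ties broken by index. Define
\[
 K_i=|\supp(X_i)\cap S|,
 \qquad
 Z_i=\bigl(LK_i-|M_i|-k-2\bigr)_+ .
\]
Thus $K_i$ counts the hits of the list on user $i$. The shortfall $Z_i$ is defined so that
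\begin{equation}
 LK_i\leq|M_i|+k+2+Z_i.
 \label{eq:shortfall}
\end{equation}

\begin{lemma}[Accuracy requires hits, and hits require bits]
\label{lem:list}
In either encoder model:
\begin{enumerate}
\item[(a)] $\Prob(\sum_iK_i\geq t)\geq1-\delta$.
\item[(b)] $\Prob(Z_i>z)\leq2^{-z-1}$ for every $i$ and every $z\geq0$. In particular, $\E Z_i\leq3/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
The mass of $u$ outside $S$ is at most $\|\hat u-u\|_1$, which gives (a). Once $R$ and the other messages are fixed, each string that user $i$ might send determines one list, and that list has $j$ or more hits with probability at most $\binom kj2^{-jL}$. Summing over short strings gives (b). The details are in Appendix~\ref{app:list}.
\end{proof}

Taking expectations in \eqref{eq:shortfall} settles the heterogeneous model.

\begin{theorem}[Heterogeneous encoders]
\label{thm:het}
Let $0\leq D<k$ and $0\leq\delta<1$. For every $d>nk$,
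\begin{equation}
 \chet(D,\delta)\geq(1-\delta)tL-n(k+3).
 \label{eq:het}
\end{equation}
Consequently, \eqref{eq:yf-het} holds for every $d\geq\max\{2,nk\}$, and
\[
 \chet(D,\delta)=(1-\delta)t\log d+O(1).
\]
\end{theorem}

The counts $K_i$ depend on all the messages, so they need not form a policy. For the homogeneous model we instead take $V_1,\ldots,V_n$ i.i.d.\ uniform on $[0,1)$, independent of everything else, and set
\begin{equation}
 J_i=\min\left\{k,\ \left\lfloor\frac{|M_i|+k+2}{L}+V_i\right\rfloor\right\}.
 \label{eq:levels}
\end{equation}
These levels are i.i.d.\ given $R$, and Lemma~\ref{lem:list} shows that $J_i$ is rarely smaller than $K_i$.

\begin{theorem}[Homogeneous encoders]
\label{thm:hom}
Let $0\leq D<k$ and $0\leq\delta<1$. For every $d>nk$,
\begin{equation}
 \chom(D,\delta)\geq\Lambda\!\left(\delta+\frac{3n}{4L}\right)L-n(k+2).
 \label{eq:hom}
\end{equation}
Consequently, \eqref{eq:yf-hom} holds with $O(1)$ in place of $O(\log\log d)$. Moreover,
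\begin{equation}
 \chom(D,\delta)=\Lambda(\delta)\log d+O(1).
 \label{eq:hom-asymptotic}
\end{equation}
\end{theorem}

\section{The Communication Cost of Homogeneity}
\label{sec:comparison}

Subtracting the two characterizations gives
\[
 \chom(D,\delta)-\chet(D,\delta)=\bigl(\Lambda(\delta)-(1-\delta)t\bigr)\log d+O(1).
\]
Ye and Fan show that $\Lambda(\delta)=(1-\delta)t$ exactly when $\lfloor nD\rfloor=n\lfloor D\rfloor$~\cite[Theorem~4]{ye-fan}. In that case, sharing an encoder costs a number of bits that stays bounded as $d$ grows. In every other case it costs $\Theta(\log d)$ bits.

\section{Conclusion}

Randomized covering is optimal because the message lengths of any accurate protocol already describe a nearly feasible covering policy. This observation proves the characterizations of Ye and Fan without posterior probabilities, entropy, or compactness. It also determines both communication costs up to an additive term that is bounded in $d$. We have not tried to optimize how that term depends on $n$, $k$, and $\delta$.

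\section*{AI Statement}
This paper, including its proofs, was written by an AI system (Claude, Anthropic).

\appendices

\section{Omitted Proofs in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:upper}}
\begin{proof}
Given a policy and the value of $R$, user $i$ draws $J_i$ privately. It sends its first $\min\{J_i,\|x_i\|_0\}$ active indices, using $\lceil\log d\rceil$ bits for each. The server averages the indicator vectors of the reported sets. User $i$ omits at most $k-J_i$ indices, so $\|\hat u-u\|_1\leq k-\frac1n\sum_iJ_i$. This is at most $D$ unless the policy fails. The protocol costs at most $\lceil\log d\rceil\,\E\sum_iJ_i$, and it is homogeneous if the policy is. This proves the second bound.

For the first bound, use fixed levels with sum $t$ on a public event of probability $1-\delta$, and zero levels otherwise.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}

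\subsection{Proof of Lemma~\ref{lem:list}}
\label{app:list}
\begin{proof}
(a) Choose a set $T\supseteq\supp(u)$ of size $nk$. The choice of $S$ gives $\langle\hat u,\mathds 1_T-\mathds 1_S\rangle\leq0$, and the entries of $\mathds 1_T-\mathds 1_S$ lie in $\{-1,0,1\}$. Hence
\begin{equation}
 k-\frac1n\sum_{i=1}^nK_i
 =\langle u,\mathds 1_T-\mathds 1_S\rangle
 \leq\langle u-\hat u,\mathds 1_T-\mathds 1_S\rangle
 \leq\|u-\hat u\|_1.
 \label{eq:top}
\end{equation}
If $\|u-\hat u\|_1\leq D$, the integer $\sum_iK_i$ is therefore at least $\lceil nk-nD\rceil=t$.

(b) Condition on $R$ and on all messages other than $M_i$. Then $X_i$ is still uniform, and $S=S(M_i)$ for a fixed map $m\mapsto S(m)$ from strings to sets of size $nk$. For a fixed string $m$ and $0\leq j\leq k$, a union bound over the $j$-subsets of $S(m)$ gives
\[
 \Prob\bigl(|\supp(X_i)\cap S(m)|\geq j\bigr)
 \leq\binom{nk}{j}\frac{\binom kj}{\binom dj}
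 \leq\binom kj\left(\frac{nk}{d}\right)^j
 =\binom kj2^{-jL}.
\]
If $Z_i>z$, then this event occurs for some pair $(j,m)$ with $|m|<jL-k-2-z$, namely $(K_i,M_i)$. For any real $y$, fewer than $2^{y+1}$ strings have length less than $y$. Therefore
\[
 \Prob(Z_i>z)\leq\sum_{j=0}^k2^{jL-k-1-z}\binom kj2^{-jL}=2^{-z-1}.
\]
Averaging removes the conditioning. Integrating over $z\geq 0$ gives $\E Z_i\leq1/(2\ln2)<3/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:het}}
\begin{proof}
By Lemma~\ref{lem:list} and \eqref{eq:shortfall},
\[
 (1-\delta)tL\leq L\,\E\sum_iK_i\leq C+n(k+3).
\]
This proves \eqref{eq:het}, and Lemma~\ref{lem:upper} then gives the asymptotic formula.

It remains to compare with \eqref{eq:yf-het}. Since $t\leq nk$, its right-hand side is negative when $d\leq2nk$. When $d>2nk$, inequality \eqref{eq:het} gives $\chet(D,\delta)\geq(1-\delta)t\log d-nk\log(2nk)-3n$. This suffices, because $d\geq3$ and so $\log(e(k\lceil\log d\rceil+1))\geq\log(3e)>3$.
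\end{proof}

\subsection{Proof of Theorem~\ref{thm:hom}}
\begin{proof}
The levels \eqref{eq:levels}, together with $R$, form a homogeneous policy. Since $\E\lfloor y+V_i\rfloor=y$ for every real $y$, its cost is at most $(C+n(k+2))/L$.

Suppose $J_i<K_i$. As $K_i$ is an integer not exceeding $k$, this forces $|M_i|+k+2+LV_i<LK_i$, and hence $V_i<Z_i/L$ by \eqref{eq:shortfall}. The last event has probability at most $\E Z_i/L$, because $V_i$ is independent of $Z_i$. Lemma~\ref{lem:list} now gives
\[
 \Prob\Bigl(\sum_iJ_i<t\Bigr)
 \leq\Prob\Bigl(\sum_iK_i<t\Bigr)+\sum_i\Prob(J_i<K_i)
 \leq\delta+\frac{3n}{4L}.
\]
By the definition of $\Lambda$, this proves \eqref{eq:hom}.

For $d>(nk)^4$ we have $L\geq\frac34\log d$. Since $0<\lfloor nD\rfloor+1-nD\leq1$, it follows that
\[
 \frac{3n}{4L}\leq\frac n{\log d}\leq\frac{n^2(k+D)}{(\lfloor nD\rfloor+1-nD)\log d}.
\]
As $\Lambda$ is nonincreasing and at most $nk$, inequality \eqref{eq:hom} implies \eqref{eq:yf-hom} with remainder $nk\log(2nk)+2n$.

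To prove \eqref{eq:hom-asymptotic}, by Lemma~\ref{lem:upper} it suffices to show that $\chom(D,\delta)\geq\Lambda(\delta)L-O(1)$.

\smallskip
\noindent\textit{Case 1: $\delta>0$.}
Put $\varepsilon=3n/(4L)$, and take any homogeneous policy that fails with probability at most $\delta+\varepsilon$. Use it with public probability $\delta/(\delta+\varepsilon)$, and otherwise set every level to $k$. The new policy is homogeneous and fails with probability at most $\delta$. Hence $\Lambda(\delta)\leq\Lambda(\delta+\varepsilon)+nk\varepsilon/\delta$, and \eqref{eq:hom} gives
\[
 \chom(D,\delta)\geq\Lambda(\delta)L-n(k+2)-\frac{3n^2k}{4\delta}.
\]

\smallskip
\noindent\textit{Case 2: $\delta=0$.}
Put $h=\lceil t/n\rceil\leq k$. The constant levels $h$ never fail, so $\Lambda(0)\leq nh$. The variables $Y_i=(Lh-|M_i|-k-2)_+$ are i.i.d.\ given $R$. By Lemma~\ref{lem:list}(a), almost surely some $K_i\geq h$, and so $\min_iY_i\leq\max_iZ_i$. For $z\geq0$, Jensen's inequality and Lemma~\ref{lem:list}(b) give
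\[
 \Prob(Y_1>z)^n\leq\E\bigl[\Prob(Y_1>z\mid R)^n\bigr]
 =\Prob\bigl(\min_iY_i>z\bigr)\leq n2^{-z-1}\leq2^{n-z}.
\]
Thus $\E Y_i\leq\int_0^\infty2^{1-z/n}\,dz<3n$ for every $i$. Summing $\E|M_i|\geq Lh-k-2-\E Y_i$ over the users gives
\[
 \chom(D,0)\geq\Lambda(0)L-n(k+2)-3n^2.\qedhere
\]
\end{proof}

\end{document}
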